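\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[authoryear]{natbib}

\def\bX{\mathbf{X}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cind{\,\bot\hspace{-.50em}\bot\,}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newenvironment{rk}[1][Remark]{\noindent\textbf{#1.} }{\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Infinitely Divisible Covariance Faithful Markov Trees\\ and Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance graph of a random vector joins two coordinates when they are marginally dependent. A distribution is faithful to this graph if its conditional independences are exactly those given by separation. Malouche and Rajaratnam proved that every nonsingular Gaussian distribution whose covariance graph is a forest is faithful. We enlarge both the class of distributions and the class of graphs. First, the theorem holds for every infinitely divisible distribution with nonsingular Gaussian part whose jumps either lie in one orthant or have sufficiently light tails. Second, for jumps in one orthant, and for light jumps without marginal atoms, the covariance graph may be any triangle-free graph, provided that the Gaussian part alone has a forest as its graph, or is merely faithful. No genericity or symmetry is assumed, and jumps in one orthant need no moments. Neither class of graphs can be enlarged. The proofs use a Fourier criterion for conditional independence, which allows jumps to be deleted, and exponential tilting, which carries dependence along a path.
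\end{abstract}

\section{Introduction}

Graphical models describe the independences of a multivariate distribution through separation in a graph (see \cite{Lauritzen}). This paper concerns the graphs built from marginal independence (see \cite{CW} and \cite{Kauermann}). Let $\bX=(X_v,\,v\in V)'$ have distribution $P$, with $V$ finite. The \textit{covariance graph} $G_0=(V,E_0)$ of $P$ is defined by
$$(u,v)\notin E_0\iff X_u\cind X_v .$$
The distribution $P$ has the \textit{covariance global Markov property} if, for all pairwise disjoint $A,B,C\subseteq V$,
\begin{equation}\label{markov}
V\setminus(A\cup B\cup C)\mbox{ separates $A$ and $B$ in $G_0$}\;\Longrightarrow\;\bX_A\cind\bX_B\mid\bX_C .
\end{equation}
It is \textit{covariance faithful}, or simply faithful, if (\ref{markov}) is an equivalence. Faithfulness is what allows dependences, as well as independences, to be read from the graph. One would therefore like to know for which models it is automatic.

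\cite{MR} proved that it is automatic for nonsingular Gaussian distributions when $G_0$ is a forest. Their theorem is dual to a result of \cite{BGM} on concentration trees. The later extensions known to us are axiomatic. \cite{Pena} showed that a unique connecting path forces dependence in any graphoid that satisfies composition and weak transitivity. \cite{MRR} obtained faithfulness for trees from an axiom called dual decomposable transitivity, and \cite{Sadeghi} characterized faithfulness by axioms for general graphs. These axioms are themselves statements about the conditional independences of $P$. For Gaussian distributions they follow from matrix identities, but for other families they must still be verified. On graphs with cycles, almost every Gaussian distribution is faithful \citep{Pena}, but not every one.

In this paper we study infinitely divisible distributions, that is, the laws of a Gaussian vector plus an independent Poisson sum of jumps. They suit covariance graphs because, as in the Gaussian case, pairwise independence of their coordinates implies joint independence. Their conditional independences are harder to describe, since their conditional laws are in general neither explicit nor infinitely divisible. \cite{EIT} characterized conditional independence between the whole sample paths of a L\'evy process. They showed that it differs from conditional independence at a fixed time, which is the notion needed here.

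We assume that the Gaussian part is nonsingular and prove two statements (Theorem \ref{main}). If the jumps lie in one orthant or have light tails, every covariance forest is faithful. The theorem of \cite{MR} is the case without jumps. If the jumps lie in one orthant, or are light and have no marginal atoms, then faithfulness of the Gaussian part implies faithfulness of $P$ on every triangle-free graph. So the jumps may create any number of cycles, and no choice of their sizes or rates makes the paths cancel. The argument of \cite{MR} expands an entry of the inverse covariance matrix along a path. Here that matrix need not exist, and it does not determine conditional independence when it does, so other methods are needed.

Section 2 contains the graph theory. Section 3 describes the covariance graph of an infinitely divisible distribution and gives a criterion for conditional independence. Section 4 states and proves the main theorem and discusses its sharpness. Section 5 concludes.

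\section{Graph theory preliminaries}

Graphs are finite and undirected, without loops. A \textit{path} is a sequence of distinct vertices, each adjacent to the next. A set \textit{separates} $A$ and $B$ if it meets every path from $A$ to $B$. A \textit{forest} is a graph without cycles, and a graph is \textit{triangle-free} if it has no cycle of length three.

\begin{definition}
A set $C\subseteq V\setminus\{u,v\}$ \textit{links} $u$ and $v$ if some path from $u$ to $v$ has all its interior vertices in $C$.
\end{definition}

The set $V\setminus(A\cup B\cup C)$ fails to separate $A$ and $B$ exactly when $C$ links some $u\in A$ and some $v\in B$. To see this, take a shortest path from $A$ to $B$ inside $A\cup B\cup C$. The following lemma will reduce graphs with cycles to paths.

\begin{lemma}\label{reduce}
Let $G_1,G_2$ be graphs on $V$, and let $u\neq v$ be connected in $G_1\cup G_2$. For $\{u,v\}\subseteq T\subseteq V$, let $H(T)$ be the graph on $T$ in which $a$ and $b$ are adjacent if $V\setminus T$ links them in $G_1$ or if they are adjacent in $G_2$. Then for some $T$ the graph $H(T)$ is a path with ends $u$ and $v$.
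\end{lemma}

\begin{pf}
Since $H(V)=G_1\cup G_2$, there is a minimal $T$ such that $u$ and $v$ are connected in $H(T)$. Let $T'$ be the vertex set of a shortest path between them in $H(T)$. The edges of this path are also edges of $H(T')$, so $T'=T$. A shortest path has no chord, so it is all of $H(T)$.
\end{pf}

\section{Infinitely divisible covariance graphs}

\subsection{Infinitely divisible distributions}

The facts recalled here are in \citet[Sections 8, 11 and 25]{Sato}. A distribution $P$ on $\R^V$ is infinitely divisible if and only if its characteristic function has the form
\begin{equation}\label{LK}
\hat P(\omega)=\exp\Big\{i\gamma'\omega-\tfrac12\omega'\Sigma\omega+\int\big(e^{i\omega'z}-1-i\omega'z\,1_{|z|\le1}\big)\nu(dz)\Big\}.
\end{equation}
Here $\Sigma=(\sigma_{ab})$ is positive semidefinite, and the \textit{L\'evy measure} $\nu$ on $\R^V\setminus\{0\}$ integrates $\min(1,|z|^2)$. The triplet $(\gamma,\Sigma,\nu)$ is unique. We call $\mathcal N(0,\Sigma)$ the \textit{Gaussian part} of $P$ and the points $z$ its \textit{jumps}. We call $P$ \textit{regular} if $\Sigma$ is positive definite. A regular $P$ has a smooth positive density $p$.

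\begin{definition}
A L\'evy measure $\nu$ is
\begin{itemize}
\item \emph{one-sided} if it is concentrated on one closed orthant;
\item \emph{light} if $\int_{|z|>1}|z|^{c|z|}\,\nu(dz)<\infty$ for every $c>0$;
\item \emph{diffuse} if $\nu\{z_a=x\}=0$ for all $a\in V$ and $x\neq0$.
\end{itemize}
\end{definition}

Nonnegative linear combinations of independent Poisson, gamma or positive stable variables have one-sided jumps. Bounded jumps and normally distributed jumps are light. The zero measure has all three properties. In the one-sided case we change the signs of coordinates so that the orthant is $[0,\infty)^V$.

The marginal of $P$ on a subset of $V$ has the corresponding submatrix of $\Sigma$ and the projection of $\nu$, with the origin removed. It inherits regularity and each of the three properties.

For a random variable $W$ with $\E e^{W}<\infty$, let $\PP^{W}$ be the \textit{tilted} probability, with density $e^W/\E e^W$ with respect to $\PP$. If $\nu$ is light, then $\bX$ has all exponential moments. Under $\PP^{\theta'\bX}$ it is again infinitely divisible, with the same $\Sigma$ and with L\'evy measure $e^{\theta'z}\nu(dz)$. In dimension one, the variance is $\Sigma+\int z^2d\nu$ and the fourth cumulant is $\int z^4d\nu$.

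\subsection{Marginal and conditional independence}

Define two graphs on $V$. In $G^\Sigma$, distinct vertices $a,b$ are adjacent if $\sigma_{ab}\ne0$. In $G^\nu$ they are adjacent if $\nu\{z_az_b\neq0\}>0$. The next proposition restates the classical criterion for independence.

\begin{proposition}\label{graph}
Let $P$ be infinitely divisible. Then $G_0=G^\Sigma\cup G^\nu$ and (\ref{markov}) holds. If $G_0$ is triangle-free, then for $\nu$-almost every $z$ the support $\{a:z_a\neq0\}$ is a vertex or an edge of $G^\nu$.
\end{proposition}

\begin{pf}
By uniqueness of the triplet, $\bX_A\cind\bX_B$ if and only if $\Sigma_{AB}=0$ and $\nu\{z_A\neq0,\,z_B\neq0\}=0$. This says that no edge of $G^\Sigma\cup G^\nu$ joins $A$ to $B$, and it identifies $G_0$. Under the separation in (\ref{markov}), the set $A\cup B\cup C$ splits into two parts with no edge between them, one containing $A$ and the other $B$. The two subvectors are independent, which gives (\ref{markov}). Finally, the support of almost every jump is a clique of $G^\nu$.
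\end{pf}

Fix distinct $u,v\in V$ and let $P$ be regular. We shall study the statement
\begin{equation}\label{CI}
X_u\cind X_v\mid\bX_{V\setminus\{u,v\}},
\end{equation}
which is equivalent to $\partial_u\partial_v\log p\equiv0$. For a measurable complex function $m$ with $|m|\le1$ $\nu$-almost everywhere, put
\begin{equation}\label{Delta}
\Delta(m)=\int_{\R^V}\eta_u\eta_v\exp\Big\{-\eta'\Sigma\eta-2\int m(z)(1-\cos\eta'z)\,\nu(dz)\Big\}\,d\eta .
\end{equation}
For every $r>0$,
$$2\int(1-\cos\eta'z)\,d\nu\le|\eta|^2\int_{|z|\le r}|z|^2d\nu+4\nu\{|z|>r\}.$$
Taking $r$ small shows that the exponential in (\ref{Delta}) has modulus at most $Ke^{-c|\eta|^2}$, with $K,c>0$ independent of $m$. In particular $\Delta$ is continuous under almost everywhere convergence of $m$.

\begin{proposition}\label{criterion}
Let $P$ be regular. Then (\ref{CI}) holds if and only if $\Delta(e^{i\xi'z})=0$ for all $\xi\in\R^V$. If (\ref{CI}) holds and $\nu$ is concentrated on $[0,\infty)^V$, then $\Delta(e^{\theta'z})=0$ for every $\theta\in\mathbb C^V$ whose coordinates have nonpositive real parts.
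\end{proposition}

\begin{pf}
By Fourier inversion and symmetrization, $p\,\partial_u\partial_vp-\partial_up\,\partial_vp$ at $x$ is a nonzero constant times
$$\iint(\omega_u-\tilde\omega_u)(\omega_v-\tilde\omega_v)\,e^{-i(\omega+\tilde\omega)'x}\hat P(\omega)\hat P(\tilde\omega)\,d\omega\,d\tilde\omega .$$
Substitute $\omega=\xi+\eta$ and $\tilde\omega=\xi-\eta$. By (\ref{LK}),
$$\hat P(\xi+\eta)\hat P(\xi-\eta)=\hat P(\xi)^2\exp\Big\{-\eta'\Sigma\eta-2\int e^{i\xi'z}(1-\cos\eta'z)\,d\nu\Big\}.$$
So the double integral is a nonzero constant times the Fourier transform, at $2x$, of the continuous integrable function $\hat P(\xi)^2\Delta(e^{i\xi'z})$. Since $\hat P$ has no zeros, the first claim follows.

In the one-sided case, $\Delta(e^{\theta'z})$ is continuous on the product of the closed left half-planes. By the theorems of Fubini and Morera, it is holomorphic in each coordinate on the open half-plane when the other coordinates are fixed. By Schwarz reflection, such a function of one variable is zero if it vanishes on the imaginary axis. Apply this to one coordinate after another.
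\end{pf}

\section{Infinitely divisible covariance faithful trees and triangle-free graphs}

We first state the main result. Its proof comes after five lemmas and an example.

\begin{theorem}\label{main}
Let $P$ be a regular infinitely divisible distribution on $\R^V$, with Gaussian part $\mathcal N(0,\Sigma)$, L\'evy measure $\nu$ and covariance graph $G_0$. Then $P$ is covariance faithful to $G_0$ in each of the following cases.
\begin{itemize}
\item[i.] $G_0$ is a forest, and $\nu$ is one-sided or light.
\item[ii.] $G_0$ is triangle-free, $\mathcal N(0,\Sigma)$ is faithful to its own covariance graph $G^\Sigma$, and $\nu$ is either one-sided, or both light and diffuse.
\end{itemize}
The condition on $\Sigma$ in (ii) holds whenever $G^\Sigma$ is a forest.
\end{theorem}

We use two classical results. The first is Wiener's theorem \citep[Chapter VI]{Katznelson}: if $g$ is the Fourier transform of a finite complex measure on $\R$ without atoms, then $(2L)^{-1}\int_{-L}^L|g(t)|^2dt\to0$ as $L\to\infty$. The second is the Berry--Esseen inequality with constant $1$ \citep{vanBeek}: if a sum of $n$ independent copies of a centered variable $Y$ has variance $\sigma^2$, its distribution function is uniformly within $n\E|Y|^3/\sigma^3$ of that of $\mathcal N(0,\sigma^2)$.

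The first lemma says that conditional independence survives the deletion of all jumps that touch a given set of vertices.

\begin{lemma}\label{prune}
Let $P$ be regular and satisfy (\ref{CI}), with $\nu$ one-sided or diffuse. Let $D\subseteq V$. Then (\ref{CI}) still holds when $\nu$ is replaced by its restriction to $\{z_D=0\}$.
\end{lemma}

\begin{pf}
Both properties of $\nu$ pass to restrictions, so we may take $D=\{d\}$. By Proposition \ref{criterion} we must show that $\Delta(e^{i\xi'z}1_{z_d=0})=0$ for each $\xi$. In the one-sided case, let $t\to\infty$ in the identity $\Delta(e^{i\xi'z-tz_d})=0$.

In the diffuse case, use the identity $\Delta(e^{i\xi'z+itz_d})=0$ for $t\in\R$. Its integrand is that of $\Delta(e^{i\xi'z}1_{z_d=0})$ multiplied by $e^{-2g_\eta(t)}$, where
$$g_\eta(t)=\int_{z_d\neq0}e^{itz_d}e^{i\xi'z}(1-\cos\eta'z)\,\nu(dz).$$
For fixed $\eta$, this is the Fourier transform of a finite complex measure without atoms, and in particular it is bounded. By Wiener's theorem, the average of $e^{-2g_\eta(t)}$ over $t\in[-L,L]$ tends to $1$. Average the identity over $t$ and apply dominated convergence in $\eta$.
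\end{pf}

Next we treat one-sided jumps on a path. The passage to sums and differences of two copies in Proposition \ref{criterion}, and the expansion in $\cosh$ and $\sinh$ below, are borrowed from the theory of spin systems (see \cite{Ginibre}).

\begin{lemma}\label{onesided}
Let $P$ be regular with $\nu$ one-sided. If $G_0$ is a path with ends $u$ and $v$, then (\ref{CI}) fails.
\end{lemma}

\begin{pf}
Suppose that (\ref{CI}) holds. The connected components of $G^\Sigma$ are consecutive segments $B_0,\dots,B_k$ of the path. Let $a_j$ and $b_j$ be the first and last vertices of $B_j$, so that $a_0=u$ and $b_k=v$. For $1\le j\le k$, let $\nu_j$ be the restriction of $\nu$ to the jumps with support $\{b_{j-1},a_j\}$. We regard it as a measure in $(y,r)=(z_{b_{j-1}},z_{a_j})\in(0,\infty)^2$. It is nonzero by Proposition \ref{graph}.

Let $\eta$ be a centered Gaussian vector with covariance $\Gamma=(2\Sigma)^{-1}$. Its blocks $\eta_{B_j}$ are independent. Moreover $\Gamma_{a_jb_j}\neq0$. Indeed, up to sign, the corner entry of the inverse of a tridiagonal matrix is the product of its superdiagonal entries divided by its determinant.

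For $t\ge1$ put
$$O_j=2\int e^{-t(y+r)}\sin(y\eta_{b_{j-1}})\sin(r\eta_{a_j})\,d\nu_j,\qquad c_j=2\int yr\,e^{-t(y+r)}d\nu_j>0 .$$
The identity $1-\cos(\alpha+\beta)=(1-\cos\alpha\cos\beta)+\sin\alpha\sin\beta$ gives
$$2\int e^{-t\sum_az_a}(1-\cos\eta'z)\,d\nu=Q_t(\eta)+\sum_{j=1}^kO_j ,$$
where $Q_t\geq0$ is unchanged when the sign of any one block $\eta_{B_j}$ is reversed. By dominated convergence, $Q_t\to0$ pointwise and $c_j\to0$ as $t\to\infty$. Proposition \ref{criterion}, with $\theta=(-t,\dots,-t)$, yields
$$\E\Big[\eta_u\eta_v\,e^{-Q_t}\prod_{j=1}^k(\cosh O_j-\sinh O_j)\Big]=0 .$$
Reversing the signs of the blocks $B_0,\dots,B_{j-1}$ reverses $\eta_u$ and $O_j$, and fixes $\eta_v$, $Q_t$ and the other $O_l$. So every term of the expanded product that contains $\cosh O_j$ has mean zero, and
\begin{equation}\label{sinh}
\E\Big[\eta_u\eta_v\,e^{-Q_t}\prod_{j=1}^k\frac{\sinh O_j}{c_j}\Big]=0 .
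\end{equation}

Let $q(y,x)=\sin(yx)/y$, with $q(0,x)=x$. This function is continuous and $|q(y,x)|\le|x|$. We have
$$O_j/c_j=\int q(y,\eta_{b_{j-1}})\,q(r,\eta_{a_j})\,d\pi_{j,t},$$
where $\pi_{j,t}$ is the probability measure proportional to $yr\,e^{-t(y+r)}\nu_j$. The mean of $y+r$ under $\pi_{j,t}$ is finite, and it is nonincreasing in $t$ because its derivative is minus a variance. Hence, along a sequence $t\to\infty$, each $\pi_{j,t}$ converges weakly to a probability measure $\pi_j$ on $[0,\infty)^2$.

Since $|\sinh O_j|/c_j\le|\eta|^2e^{c_j|\eta|^2}$ and $c_j\to0$, we may pass to the limit in (\ref{sinh}). With $r_0=y_{k+1}=0$, the independence of the blocks gives
\begin{equation}\label{limit}
\int\prod_{j=0}^k\E\big[q(r_j,\eta_{a_j})\,q(y_{j+1},\eta_{b_j})\big]\prod_{j=1}^k\pi_j(dy_j,dr_j)=0 .
\end{equation}
However, for all $r,y\ge0$,
$$\E\big[q(r,\eta_a)\,q(y,\eta_b)\big]=e^{-(r^2\Gamma_{aa}+y^2\Gamma_{bb})/2}\;\frac{\sinh(ry\,\Gamma_{ab})}{ry},$$
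where the fraction means $\Gamma_{ab}$ if $ry=0$. The integrand of (\ref{limit}) therefore never vanishes and always has the sign of $\prod_j\Gamma_{a_jb_j}$. This is a contradiction.
\end{pf}

When there are jumps in opposite directions, no tilt makes them all rare. We shall instead make them frequent, and evaluate the tilted density near its mean, as in the classical method of Cram\'er and Esscher. A local limit theorem may fail, because the jumps may lie on a lattice. The following bounds are enough. We write $\phi_s$ for the density of $\mathcal N(0,s)$.

\begin{lemma}\label{local}
Fix $s,M>0$. Let $S_1,S_2$ be independent centered infinitely divisible variables that depend on a parameter $\tau\to\infty$. Let $\sigma_1^2,\sigma_2^2$ be their variances and $\kappa_2<\infty$ the fourth cumulant of $S_2$. Suppose that $S_1$ has Gaussian part $\mathcal N(0,s)$ and jumps in $[-M,M]$, and that
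$$\sigma_1\to\infty,\qquad\sigma_2\ge\sigma_1/2,\qquad\sqrt{\kappa_2}=o(\sigma_1\sigma_2).$$
Then there are $K_0,K_1>0$, depending only on $s$ and $M$, such that the continuous density $f$ of $S_1+S_2$ satisfies
$$\limsup_{\tau\to\infty}\sigma_2\sup_x f(x)\le K_1,\qquad\liminf_{\tau\to\infty}\sigma_2f(x)\ge K_0\quad\mbox{for each }x\in\R.$$
\end{lemma}

\begin{pf}
Let $S$ be centered and infinitely divisible, with variance $\sigma^2$ and fourth cumulant $\kappa$. It is a sum of $n$ independent copies of a centered $Y$ with $\E Y^2=\sigma^2/n$ and $\E Y^4=\kappa/n+3\sigma^4/n^2$. Use $\E|Y|^3\le(\E Y^2\,\E Y^4)^{1/2}$ in the Berry--Esseen inequality and let $n\to\infty$. For every interval $I$ this gives
\begin{equation}\label{BE}
\Big|\PP(S\in I)-\int_I\phi_{\sigma^2}\Big|\le2\sqrt\kappa/\sigma^2 .
\end{equation}
From now on $\tau$ is large, and $c,K$ denote positive constants that depend only on $s$ and $M$.

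Let $J$ be $S_1$ without its Gaussian part. Its variance is $\sigma_J^2=\sigma_1^2-s$, and its fourth cumulant is at most $M^2\sigma_J^2$. By (\ref{BE}), an interval $I$ of length $20M$ has $\PP(J\in I)\le10M/\sigma_J$, and it has $\PP(J\in I)\ge2M/\sigma_J$ if $I\subseteq[-\sigma_J,\sigma_J]$. So the density $f_1(x)=\E\phi_s(x-J)$ of $S_1$ is at most $K/\sigma_1$ everywhere, and at least $c/\sigma_1$ for $|x|\le\sigma_1/2$.

The same upper bound applies to the convolution square root $f_0$ of $f_1$. Chebyshev's inequality then gives
$$f_1(x)\le2\sup f_0\int_{|y|\ge|x|/2}f_0(y)\,dy\le K\sigma_1/x^2 .$$
Hence $f_1(x)\le K\sigma_1^{-1}(1+x^2/\sigma_1^2)^{-1}$ for all $x$.

For $S_2$ the error in (\ref{BE}) is $o(\sigma_1/\sigma_2)$. So $S_2$ falls in any interval of length $\sigma_1$ with probability at most $\sigma_1/\sigma_2$, and $\PP(|S_2|\le\sigma_1/4)\ge\sigma_1/(10\sigma_2)$. Now use $f(x)=\E f_1(x-S_2)$. Summing over intervals of length $\sigma_1$ gives $f\le K/\sigma_2$. Restricting to the event $|S_2|\le\sigma_1/4$ gives $f(x)\ge c/\sigma_2$ for $|x|\le\sigma_1/4$.
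\end{pf}

The induction along a path uses a strong form of dependence.

\begin{definition}
Let $U,R$ be real random variables, where $R$ has all exponential moments, and let $\varepsilon,L>0$. The pair $(U,R)$ is \emph{$(\varepsilon,L)$-split} if there are a Borel set $F$ and numbers $\theta_1,\theta_2$, both greater than $L$ or both less than $-L$, such that
$$\PP^{\theta_1R}(U\in F)<\varepsilon\qquad\mbox{and}\qquad\PP^{\theta_2R}(U\notin F)<\varepsilon .$$
\end{definition}

A $(1/2,L)$-split pair is dependent. The property is unchanged if $R$ is replaced by $-R$, or by $R+N$ where $N$ is independent of $(U,R)$ and has all exponential moments.

Below we condition only on variables of the form $W+Z$, where $Z\sim\mathcal N(0,s)$ is independent of all the other variables. Conditioning on $W+Z=w$ means reweighting their law by the bounded function $\phi_s(w-W)$. This is defined for every $w$ and preserves finiteness of exponential moments.

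\begin{lemma}\label{transmit}
Let $(Y,R^*)$ be infinitely divisible in $\R^2$, with light L\'evy measure and dependent coordinates. Let $Z\sim\mathcal N(0,s)$ be independent of it, with $s>0$.
\begin{itemize}
\item[i.] If $N$ is independent of $(Z,Y,R^*)$, then $(N+Z+Y,R^*)$ is $(\varepsilon,L)$-split for all $\varepsilon,L>0$.
\item[ii.] There are $K,L_0>0$, depending only on $s$ and the law of $(Y,R^*)$, with the following property. If $(U,R)$ is $(\varepsilon,L_0)$-split and independent of $(Z,Y,R^*)$, then for every $L$ there is a $w$ such that $(U,R^*)$ is $(K\varepsilon,L)$-split given $R+Z+Y=w$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $m_\tau$ be the density of $Z+Y$ under $\PP^{\tau R^*}$. For (i) it suffices to show, possibly after replacing $R^*$ by $-R^*$, that
\begin{equation}\label{escape}
\int_Im_\tau\to0\quad\mbox{as }\tau\to\infty,\mbox{ for each bounded interval }I.
\end{equation}
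Indeed, fix $\tau_1>L$ and a bounded interval $I$ with $\PP^{\tau_1R^*}(N+Z+Y\notin I)<\varepsilon$. By (\ref{escape}) and dominated convergence, $\PP^{\tau_2R^*}(N+Z+Y\in I)<\varepsilon$ for large $\tau_2$.

For (ii), condition on $R+Z+Y=w$ and tilt by $\tau R^*$. The probability of $\{U\in F\}$ becomes
$$h(F;w,\tau)=\frac{\E[1_F(U)\,m_\tau(w-R)]}{\E[m_\tau(w-R)]}.$$
Let $F,\theta_1,\theta_2$ witness that $(U,R)$ is split. We need $w$ and $\tau_1,\tau_2>L$ such that
\begin{equation}\label{goal}
h(F;w,\tau_1)<K\varepsilon\qquad\mbox{and}\qquad h(F^c;w,\tau_2)<K\varepsilon .
\end{equation}
Let $\rho$ be the L\'evy measure of $(Y,R^*)$, in the variable $z=(y,r)$.

\medskip
\noindent\textbf{Case 1:} $\rho\{yr\neq0\}=0$.

The Gaussian part of $(Y,R^*)$ then has an off-diagonal entry $c\ne0$, and $m_\tau(x)=m_0(x-c\tau)$. This gives (\ref{escape}), and also $h(F;w,\tau)=h(F;w-c\tau,0)$. By Fubini's theorem, $\PP^{\theta R}(U\in F)$ is the average of $h(F;w,0)$ for the weight $e^{\theta w}\E[m_0(w-R)]\,dw$. So there are $w_1,w_2$ with $h(F;w_1,0)<\varepsilon$ and $h(F^c;w_2,0)<\varepsilon$. Choose $w$ such that both numbers $\tau_i=(w-w_i)/c$ exceed $L$. This proves (\ref{goal}) with $K=L_0=1$.

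\medskip
\noindent\textbf{Case 2:} $\rho\{yr\neq0\}>0$.

After replacing $R^*$ by $-R^*$ if necessary, there is a $\delta\in(0,1)$ such that the set $\Lambda=\{\delta\le|y|\le1/\delta,\ r\ge\delta\}$ has $\rho(\Lambda)>0$. For $\tau\geq0$, consider $Z+Y$ under $\PP^{\theta(Z+Y)+\tau R^*}$. Let $\mu_\theta(\tau)$ be its mean, and let $f_{\theta,\tau}$ be its density after centering.

\textit{Density bounds.} Write the centered variable as an independent sum $S_1+S_2$ of centered infinitely divisible variables, where $S_1$ has Gaussian part $\mathcal N(0,s)$ and has as L\'evy measure the $y$-marginal of $\frac12e^{\theta y+\tau r}1_\Lambda\,\rho$. Then
\begin{equation}\label{variance}
\sigma_2^2\ge\sigma_1^2-s\ge\tfrac12\delta^2\rho(\Lambda)\,e^{\delta\tau-|\theta|/\delta}.
\end{equation}
Put $\ell=e^{\delta\tau/4}$. If $|y|>\ell$, then $e^{\tau r}\le|z|^{4|z|/\delta}$. Since $\rho$ is light, for fixed $\theta$ we get
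$$\kappa_2\le\ell^2\sigma_2^2+\int_{|y|>\ell}y^4e^{\theta y+\tau r}d\rho=\ell^2\sigma_2^2+O(1).$$
By (\ref{variance}), $\ell=o(\sigma_1)$. So Lemma \ref{local} applies to $f_{\theta,\tau}$ with $M=1/\delta$, and its constants do not depend on $\theta$. Taking $\theta=0$ gives (\ref{escape}).

As a function of $x$, $m_\tau(\mu_\theta(\tau)-x)$ is proportional to $e^{\theta x}f_{\theta,\tau}(-x)$. Use the upper bound of Lemma \ref{local} in the numerator of $h$, and the lower bound with Fatou's lemma in the denominator. With $K=K_1/K_0$ we obtain, for every $\theta$ and every Borel set $F$,
\begin{equation}\label{atmean}
\limsup_{\tau\to\infty}h\big(F;\mu_\theta(\tau),\tau\big)\le K\,\PP^{\theta R}(U\in F).
\end{equation}

\textit{Matching the means.} It remains to reach the same $w$ from $\theta_1$ and from $\theta_2$. Define
$$\Theta_+=\{\theta:\limsup_{\tau\to\infty}\mu_\theta(\tau)=+\infty\},\qquad\Theta_-=\{\theta:\liminf_{\tau\to\infty}\mu_\theta(\tau)=-\infty\}.$$
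We have $\partial_\theta\mu_\theta=\sigma_1^2+\sigma_2^2>0$, so $\Theta_+$ is closed upwards and $\Theta_-$ is closed downwards. By (\ref{variance}), $\mu_{\theta+1}(\tau)-\mu_\theta(\tau)\to\infty$. Hence, for every $\theta$, either $\theta\in\Theta_-$ or $\theta+1\in\Theta_+$. It follows that one of the two sets is $\R$ or that both are nonempty. In either case there is an $L_0>0$ such that each of the half-lines $(L_0,\infty)$ and $(-\infty,-L_0)$ is contained in one of the two sets.

With this $L_0$, the numbers $\theta_1,\theta_2$ lie in the same set. Suppose that it is $\Theta_+$. Since $\mu_\theta$ is continuous, for all large $w$ there are $\tau_1,\tau_2\geq0$ with $\mu_{\theta_1}(\tau_1)=\mu_{\theta_2}(\tau_2)=w$, and both tend to infinity with $w$. Then (\ref{atmean}), applied to $(\theta_1,F)$ and $(\theta_2,F^c)$, gives (\ref{goal}) for large $w$. If the set is $\Theta_-$, let $w\to-\infty$ instead.
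\end{pf}

\begin{lemma}\label{light}
Let $P$ be regular with $\nu$ light. If $G_0$ is a forest in which $u$ and $v$ are connected, then (\ref{CI}) fails.
\end{lemma}

\begin{pf}
Choose $s>0$ with $\Sigma-sI$ positive definite. Cholesky elimination, removing a vertex of degree at most one at each step, writes $\Sigma-sI$ as a sum of positive semidefinite matrices, each supported on a vertex or an edge of $G_0$. By Proposition \ref{graph}, $\nu$ splits in the same way. We may therefore assume that $\bX$ is the sum of independent vectors: $\mathbf Z\sim\mathcal N(0,sI)$, and one infinitely divisible vector with light jumps supported on each vertex and on each edge. The two coordinates of each edge vector are dependent. The density of $\bX$ is
\begin{equation}\label{density}
p(x)=\E\prod_{a\in V}\phi_s\big(x_a-(X_a-Z_a)\big).
\end{equation}

Let $u=v_0,\dots,v_k=v$ be the path from $u$ to $v$, and let $(Y_{j-1},R_j)$ be the vector of the edge $(v_{j-1},v_j)$. Partition $V$ into sets $V_j\ni v_j$, $0\le j\le k$, so that the edges of the path are the only edges between different sets. Let $\mathbf N^{(j)}$ be the sum of the vertex and edge vectors supported in $V_j$, and let $N_j$ be its coordinate at $v_j$. Then
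$$X_{v_j}=R_j+N_j+Z_{v_j}+Y_j,\qquad\mbox{where }R_0=Y_k=0 .$$
Condition on $X_a=0$ for every $a$ off the path. The weight is a product of bounded functions of the separate vectors $\mathbf N^{(j)}$. So the variables $N_j$, the variables $Z_{v_j}$ and the pairs $(Y_{j-1},R_j)$ remain mutually independent. Only the laws of the $N_j$ change, and they keep all exponential moments.

Under this law we prove the following claim by induction on $j=1,\dots,k$. For all $\varepsilon,L>0$, there are values of $X_{v_1},\dots,X_{v_{j-1}}$ given which $(X_u,R_j)$ is $(\varepsilon,L)$-split.

For $j=1$ this is Lemma \ref{transmit}(i). Assume it for some $j<k$, and let $K,L_0$ be the constants of Lemma \ref{transmit}(ii) for $(Y_j,R_{j+1})$. Choose values given which $(X_u,R_j)$ is $(\varepsilon/K,L_0)$-split. This conditioning does not involve $N_j$, $Z_{v_j}$ or $(Y_j,R_{j+1})$, which keep their joint law and stay independent of $(X_u,R_j)$. Lemma \ref{transmit}(ii), with $U=X_u$ and $R=R_j+N_j$, now gives the required value of $X_{v_j}$.

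Take $j=k$ and $\varepsilon=1/2$, and add $N_k+Z_{v}$ to $R_k$. We obtain values of all the other coordinates given which $X_u$ and $X_v$ are dependent. By (\ref{density}), their conditional density is proportional to the corresponding section of $p$. This section does not factorize, so $\partial_u\partial_v\log p\not\equiv0$.
\end{pf}

The following example shows how the lemmas combine on a graph with a cycle.

\begin{example}
Let $\mathbf W$ be a nonsingular Gaussian vector in $\R^5$ whose covariance graph has only the edges $(1,2)$ and $(2,3)$. Let $\zeta_1,\zeta_2,\zeta_3$ be positive stable variables, independent of each other and of $\mathbf W$. Put
$$\bX=\mathbf W+(\zeta_3,\ 0,\ \zeta_1,\ \zeta_1+\zeta_2,\ \zeta_2+\zeta_3)' .$$
This vector has no mean, and its covariance graph is the cycle $(1,2,3,4,5)$. Two paths join $1$ and $4$, so their effects might be expected to cancel.

Suppose that $X_1\cind X_4\mid\bX_{\{2,3,5\}}$. By Lemma \ref{prune} with $D=\{2,5\}$, this remains true after $\zeta_2$ and $\zeta_3$ are deleted. The coordinates $2$ and $5$ are then Gaussian. Conditioning on them leaves an infinitely divisible vector whose covariance graph is the path $(1,3,4)$. This contradicts Lemma \ref{onesided}.
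\end{example}

\begin{pf}[Proof of Theorem \ref{main}]
The Markov property holds by Proposition \ref{graph}. Suppose that $\bX_A\cind\bX_B\mid\bX_C$ although the separation in (\ref{markov}) fails. Then $C$ links some $u\in A$ and $v\in B$, and $X_u\cind X_v\mid\bX_C$.

All the hypotheses pass to the marginal on $\{u,v\}\cup C$, whose covariance graph is the induced subgraph of $G_0$. This includes faithfulness of the Gaussian part, because each side of (\ref{markov}) depends only on the coordinates in the three sets concerned. We may thus assume that $V=\{u,v\}\cup C$, that $u$ and $v$ are connected in $G_0$, and that (\ref{CI}) holds.

\medskip
\noindent\textbf{Case 1:} $G_0$ is a forest and $\nu$ is light.

This contradicts Lemma \ref{light}. With $\nu=0$ we recover the theorem of \cite{MR}, which is the last sentence of Theorem \ref{main}.

\medskip
\noindent\textbf{Case 2:} the hypotheses of (ii) hold.

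Apply Lemma \ref{reduce} with $G_1=G^\Sigma$ and $G_2=G^\nu$, and put $D=V\setminus T$. By Lemma \ref{prune}, (\ref{CI}) still holds after $\nu$ is restricted to $\{z_D=0\}$. The resulting vector is the sum of a nonsingular Gaussian vector and an independent jump part supported on $T$.

Let $P_T$ be the conditional law of its $T$-coordinates given that its $D$-coordinates are zero. Then $P_T$ is infinitely divisible. Its L\'evy measure is the restricted one, which is one-sided or light. Its Gaussian part has the positive definite matrix
$$\Sigma_{TT}-\Sigma_{TD}\Sigma_{DD}^{-1}\Sigma_{DT}.$$
The density of $P_T$ is proportional to a section of the joint density, so $P_T$ satisfies (\ref{CI}) with $T$ in place of $V$.

Since $\mathcal N(0,\Sigma)$ is faithful, an off-diagonal entry $(a,b)$ of this matrix is nonzero exactly when $D$ links $a$ and $b$ in $G^\Sigma$. Since $G_0$ is triangle-free, almost every jump with $z_az_b\ne0$, for distinct $a,b\in T$, has $z_D=0$ and survives the restriction. By Proposition \ref{graph}, the covariance graph of $P_T$ is therefore $H(T)$, a path with ends $u$ and $v$. This contradicts Lemma \ref{onesided} if $\nu$ is one-sided, and Lemma \ref{light} if $\nu$ is light.

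\medskip
\noindent\textbf{Case 3:} $G_0$ is a forest and $\nu$ is one-sided.

Here $G_0$ is triangle-free and $G^\Sigma$ is a forest. The Gaussian part is faithful by Case 1, so Case 2 applies.
\end{pf}

\begin{rk}
Neither class of graphs can be enlarged, and regularity cannot be omitted.

(a) \textit{Statement (i) fails on every graph with a cycle.} Let $(1,\dots,n)$ be a chordless cycle and put $C=\{2,\dots,n-1\}$. Give $\Sigma$ a unit diagonal, the entry $\varepsilon$ on every edge other than $(1,n)$, and zeros on the non-edges. Set $\sigma_{1n}=\Sigma_{1C}\Sigma_{CC}^{-1}\Sigma_{Cn}$. This equals $\varepsilon^2(\Sigma_{CC}^{-1})_{2,n-1}$, which is nonzero. For small $\varepsilon>0$, the distribution $\mathcal N(0,\Sigma)$ is regular and has the given covariance graph, yet $X_1\cind X_n\mid\bX_C$.

(b) \textit{Statement (ii) fails on every graph with a triangle $\{1,2,3\}$.} Let $\mathbf W\sim\mathcal N(0,\Sigma)$ be nonsingular and faithful to the graph without the edges $(1,3)$ and $(2,3)$. Such a vector exists for every graph \citep[Section 4]{Pena}. Let $\zeta$ be an independent compound Poisson variable with jumps uniform on $[0,1]$. Put $\beta=\sigma_{12}/\sigma_{22}$ and $\bX=\mathbf W+\zeta(\beta,1,1,0,\dots,0)'$. This vector has the given covariance graph, and its L\'evy measure is one-sided, light and diffuse. But $X_1-\beta X_2=W_1-\beta W_2$ is independent of $(X_2,X_3)$, so $X_1\cind X_3\mid X_2$.

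(c) \textit{Statement (i) fails without regularity.} Let $N_1,N_2$ be independent Poisson variables and put $\bX=(N_1,\,N_1+\sqrt2N_2,\,N_2)'$. The covariance graph is a path, and the jumps are one-sided and bounded. Since $X_2$ determines $\bX$, we have $X_1\cind X_3\mid X_2$.
\end{rk}

\section{Conclusion}

The faithfulness of Gaussian covariance trees extends to regular infinitely divisible distributions with one-sided or light jumps. On triangle-free graphs, one-sided jumps and light diffuse jumps cannot destroy the faithfulness of the Gaussian part. This gives infinite-dimensional families of distributions, on grids and on all other bipartite graphs for instance, in which every member is faithful.

Two questions remain. We do not know whether Theorem \ref{main}(i) holds for every L\'evy measure, since our methods do not reach heavy jumps in opposite directions. Nor do we know whether diffuseness is needed in Theorem \ref{main}(ii); it is used only in Lemma \ref{prune}.

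\end{document}
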